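# JUNCTION CONDITIONS AND A STEFAN PROBLEM FOR STATE-CONSTRAINED BANG-BANG CONTROL OF A SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study a distributed tracking problem for a semilinear parabolic equation with control and state bounds, no control cost, and data that are sufficiently regular in time. Suppose that, in some region, the target lies strictly above the upper state bound and the control sustaining this bound lies strictly above the lower control bound. We prove that, at every stationary point, the control equals its upper bound next to the contact set in this region, except at a relatively closed set of parabolic codimension at least two. This codimension is optimal. Near all other contact points of the region the state solves a parabolic obstacle problem. In the elliptic case there is no exceptional set.

## 1. INTRODUCTION

The generalized bang-bang principle of Bergounioux and Tröltzsch [2] concerns a semilinear parabolic tracking problem with constraints $a\le u\le b$ and $\varphi\le y\le\psi$. It states that, almost everywhere off the contact sets $\{y=\varphi\}$ and $\{y=\psi\}$, either the state equals the target $z_d$ or the control equals $a$ or $b$. It leaves open how these regimes meet the contact sets. Which control bound is used next to $\{y=\psi\}$? Can the two bounds alternate infinitely often there? Does the contact set have a regular boundary?

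For ordinary differential equations such questions belong to junction theory (Maurer [15]), and junctions with a state constraint can involve infinitely many oscillations (Robbins [16]). For elliptic problems with a control cost, Bergounioux and Kunisch [1] split the multiplier of the state constraint into a volume part and a surface part, assuming that the contact set is smooth. Casas, Mateos and Vexler [7] and Christof and Vexler [8] improve the regularity of the multipliers without describing the contact set. Ferreri, Mazari-Fouquer and Prunier [9] prove regularity of switching sets for elliptic bilinear problems without state constraints. We know of no junction theorem for the problem of [2].

We work in the region where $z_d>\psi$ and where the control needed to follow $\psi$ is larger than $a$. Under regularity assumptions in time on the data, we show that next to the contact set the control equals $b$, the bound that pushes *towards* the obstacle. Hence $\psi-y$ solves the parabolic obstacle problem, which is the integrated form of the one-phase Stefan problem. The exceptional contact points form a set of parabolic dimension at most $n$, while a moving hypersurface has dimension $n+1$. Examples show that the value $n$ is attained and that the strict inequality $z_d>\psi$ is needed. The target is allowed to lie below $\psi$ elsewhere, so no global comparison argument is available.

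The proof has two parts. If the set $\{u=a\}$ is almost independent of time near a contact point, the negative part of the multiplier decays faster than quadratically, and this forces it to vanish. A global estimate for shifts in time then shows that the exceptions are rare. Combining a local smallness criterion with a covering argument follows the pattern of Caffarelli, Kohn and Nirenberg [5].

Section 2 fixes the assumptions, Section 3 gives the estimate for shifts, and Section 4 proves the junction theorem. The last part contains the examples and the elliptic case. There we also describe the boundary of the contact set and the multiplier, for the Laplacian and under one more strict inequality.

## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded domain, $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$. The problem is

$$(P)\qquad \text{minimize}\quad \frac12\int_Q(y-z_d)^2\,dx\,dt$$

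subject to

$$y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_o\ \text{ in }\Omega,\tag{2.1}$$

$$a\le u\le b,\qquad \varphi\le y\le\psi .\tag{2.2}$$

Here $A=A_o+a_0$ and $A_oy=-\sum\partial_{x_i}(a_{ij}(x)\partial_{x_j}y)$. The matrix $(a_{ij})$ is symmetric, uniformly elliptic and of class $\mathcal C^2(\bar\Omega)$, and $0\le a_0\in L^\infty(\Omega)$. The function $f\in\mathcal C^2(\mathbb R)$ is nondecreasing, and $y_o\in W^{1,p}_o(\Omega)$ with $p>n$. Throughout, we assume

$$\begin{gathered}a\le b\ \text{ in }L^\infty(Q),\qquad \varphi<\psi\ \text{ in }\mathcal C^{2,1}(\bar Q),\qquad \varphi<0<\psi\ \text{ on }\bar\Sigma,\\ a_{tt},\,b_{tt},\,\varphi_{tt},\,\psi_{tt}\in L^\infty(Q),\qquad z_d\in L^\infty(Q),\qquad \partial_tz_d\ \text{ is a finite measure}.\end{gathered}\tag{2.3}$$

In particular, constant bounds and targets with jumps are allowed. We write $L=\partial_t+A_o$ and $L^*=-\partial_t+A_o$. We denote by $Z$ the space of functions that belong to $W^{2,1,s}(Q)$ for all $s<\infty$ and vanish on $\Sigma$ and at $t=0$. Standard linear theory is used as in [10, 13].

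The state $\bar y$ of a feasible pair is continuous on $\bar Q$. We put $Q_\varphi=\{\bar y=\varphi\}$ and $Q_\psi=\{\bar y=\psi\}$.

**Definition 2.1 :** A feasible pair $(\bar y,\bar u)$ is *stationary*, with multiplier $\bar q\in L^1(Q)$, if there are finite measures $\mu_\varphi,\mu_\psi\ge0$, carried by $Q_\varphi$ and $Q_\psi$, such that

$$\int_Q\bar q\,(z_t+Az+f'(\bar y)z)=\int_Q(z_d-\bar y)z-\int_{\bar Q}z\,d(\mu_\psi-\mu_\varphi)\qquad\forall z\in Z,\tag{2.4}$$

$$\bar u=b\ \text{ a.e. in }\{\bar q>0\},\qquad \bar u=a\ \text{ a.e. in }\{\bar q<0\}.\tag{2.5}$$

**Remark 2.1 :** The multiplier of [2, Theorem 5.1], for zero control cost, is of this kind. In that theorem $y_o=0$ and $\varphi+\rho\le0\le\psi-\rho$ with $\rho>0$. The control part of the optimality system is (2.5). The state part says that

$$\ell(z)=\int_Q(z_d-\bar y)z-\int_Q\bar q\,(z_t+Az+f'(\bar y)z)$$

satisfies $\ell(y-\bar y)\le0$ for all $y\in Z$ between the obstacles. Thus $\ell(z)\le\ell(\bar y)$ whenever $\|z\|_\infty\le\rho$, so $\ell$ is a measure. The same inequality places its positive part on $Q_\psi$ and its negative part on $Q_\varphi$.

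From now on a stationary pair and its multipliers are fixed. No second-order condition is assumed. We set

$$w=\psi-\bar y,\qquad e=\bar u-a,\qquad g=z_d-\bar y,\qquad d=a_0+f'(\bar y),\qquad u_\psi=\psi_t+A\psi+f(\psi).$$

The functions $w$, $e$, $d$ are nonnegative, and $u_\psi$ is the control that keeps the state on the upper obstacle.

**Definition 2.2 :** $G_\psi$ is the open set of points of $Q$ near which both $z_d-\psi$ and $u_\psi-a$ are bounded below, almost everywhere, by a positive constant.

**Remark 2.2 :** This set depends only on the data, and its definition is the strict form of two necessary conditions. Almost everywhere on $Q_\psi$ we have $\bar u=u_\psi$, hence $u_\psi\ge a$. On an open subset of $Q_\psi$ where $a<u_\psi<b$, (2.5) gives $\bar q=0$. Then (2.4) gives $\mu_\psi=(z_d-\psi)\,dx\,dt$, hence $z_d\ge\psi$.

For $X_0=(x_0,t_0)$ let $P_r(X_0)=B_r(x_0)\times]t_0-r^2,t_0+r^2[$ and $P_r=P_r(0,0)$. We write $\dim_P$ for the Hausdorff dimension in the metric $|x-x'|+|t-t'|^{1/2}$, so that $\dim_PQ=n+2$.

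**Lemma 2.1 :** Let $0<\beta<1$ and $\tau>0$. Then $\bar y\in W^{2,1,s}(\Omega\times]\tau,T[)$ for all $s<\infty$, $\nabla\bar q\in L^1(Q)$, and

$$\sup_{\Omega\times]\tau,T-h[}|\bar y(\cdot+h)-\bar y|+\int_0^{T-h}\!\!\int_\Omega|\bar q(\cdot+h)-\bar q|\le Ch^\beta,\qquad h>0,$$

where the shifts are in time.

*Proof.-* Since $L\bar y$ is bounded, the claims on $\bar y$ follow from the $L^s$-theory and the embedding of $W^{2,1,s}$ into Hölder spaces.

By (2.4), $\int\bar q\,Lz=\int z\,dm$ for all $z\in Z$, with a finite measure $m$. Let $F\in\mathcal D(Q)$. The solution $z\in Z$ of $Lz=\partial_{x_i}F$ satisfies $\|z\|_\infty\le C\|F\|_{L^s}$ for $s>n+2$. Hence $\nabla\bar q\in L^{s'}(Q)$.

Now let $F\in\mathcal D(\Omega\times]0,T-h[)$, solve $Lz=F$ in $Z$, and extend $z$ by zero to $t<0$. Then $z(\cdot-h)\in Z$ solves the equation with right-hand side $F(\cdot-h)$. Therefore

$$\int(\bar q(\cdot+h)-\bar q)F=\int(z(\cdot-h)-z)\,dm\le Ch^\beta\|F\|_\infty .\qquad■$$

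## 3. SHIFTS IN TIME

By (2.5) we have $\bar q^-e=0$. This product remains almost quadratically small when one factor is shifted.

**Theorem 3.1 :** Let $0<\beta<1$ and $0<\tau<T/2$. For $|h|<\tau/4$,

$$\int_\tau^{T-\tau}\!\!\int_\Omega\bar q^-(x,t)\,e(x,t+h)\,dx\,dt\le C|h|^{2\beta}.\tag{3.1}$$

*Proof.-* Let $h>0$ and $D^2_hy=y(\cdot+h)+y(\cdot-h)-2y$. Choose $0\le\eta\in\mathcal D(]\tau/2,T-\tau/2[)$ with $\eta=1$ on $[\tau,T-\tau]$. The function $z=\eta(t)D_h^2\bar y$ belongs to $Z$. Since $A$ does not depend on $t$,

$$z_t+Az+f'(\bar y)z=\eta D_h^2\bar u-\eta R+\eta'D_h^2\bar y,\qquad R=D_h^2\big(f(\bar y)\big)-f'(\bar y)D_h^2\bar y .$$

With $H=\eta'\bar q-\eta g$, relation (2.4) becomes

$$-\int\eta\,\bar q\,D_h^2\bar u=-\int\eta\,\bar q\,R+\int H\,D_h^2\bar y+\int\eta\,D_h^2\bar y\;d(\mu_\psi-\mu_\varphi).\tag{3.2}$$

We bound the three terms on the right. Taylor's formula and Lemma 2.1 give $|R|\le Ch^{2\beta}$ on the support of $\eta$. By (2.3) and Lemma 2.1, $\|H(\cdot+h)-H\|_{L^1}\le Ch^\beta$, so

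$$\int H\,D_h^2\bar y=-\int\big(H(\cdot+h)-H\big)\big(\bar y(\cdot+h)-\bar y\big)\le Ch^{2\beta}.$$

Finally, $D_h^2\bar y\le D_h^2\psi\le Ch^2$ on $Q_\psi$, and $D_h^2\bar y\ge D_h^2\varphi\ge-Ch^2$ on $Q_\varphi$. Thus the right-hand side of (3.2) is at most $Ch^{2\beta}$.

On $\{\bar q<0\}$ we have $D^2_h\bar u=e(\cdot+h)+e(\cdot-h)+D_h^2a$. On $\{\bar q>0\}$ we have $D_h^2\bar u\le D_h^2b$. Hence

$$-\bar q\,D_h^2\bar u\ \ge\ \bar q^-\big(e(\cdot+h)+e(\cdot-h)\big)-Ch^2|\bar q| ,$$

and (3.1) follows for both signs of the shift. ■

## 4. JUNCTION CONDITIONS

We first record a form of Kato's inequality [11] and the resulting maximum principle.

**Lemma 4.1 :** Let $\mathcal O=B\times]t_1,t_2[$, where $B$ is a ball. Suppose that $V,\nabla V,F\in L^1(\mathcal O)$ and $L^*V\le F$ in $\mathcal D'(\mathcal O)$.

(i) $L^*V^+\le\chi_{\{V>0\}}F$ in $\mathcal D'(\mathcal O)$.

(ii) If $V\le0$ near the side and the top of $\mathcal O$, then $V\le C\|\chi_{\{V>0\}}F^+\|_{L^{n+2}(\mathcal O)}$. The constant depends only on $n$, the ellipticity, and an upper bound for the size of $\mathcal O$.

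*Proof.-* The mollifications of $V$ satisfy $L^*V_\epsilon\le F_\epsilon+R_\epsilon$. Here $R_\epsilon=A_oV_\epsilon-(A_oV)_\epsilon$ tends to $0$ in $L^1_{loc}$, by Friedrichs' commutator lemma applied to $\nabla V$. If $\phi$ is smooth, convex and $0\le\phi'\le1$, then $L^*\phi(V_\epsilon)\le\phi'(V_\epsilon)(F_\epsilon+R_\epsilon)$. Let $\epsilon\to0$, and then let $\phi(s)\to s^+$ with $\phi'\to\chi_{]0,\infty[}$. This proves (i).

For $0\le H\in\mathcal D(\mathcal O)$, solve $Lz=H$ with zero initial and lateral data. Then $z$ is nonnegative, vanishes near the bottom of $\mathcal O$, and satisfies $\|z\|_{L^{(n+2)'}}\le C\|H\|_{L^1}$. Testing (i) with $z$ gives $\int V^+H\le\int\chi_{\{V>0\}}F^+z$, which proves (ii). ■

The difference of the equations for $\psi$ and $\bar y$ is

$$Lw=u_\psi-a-e-\big[a_0w+f(\psi)-f(\bar y)\big].\tag{4.1}$$

The bracket tends to zero with $w$. So every point of $G_\psi\cap Q_\psi$ has an open neighbourhood $U\Subset Q$ on which $\bar y>\varphi$ and, for some constants $0<\delta\le\Lambda$,

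$$\begin{gathered}w\ge0,\qquad Lw\ge\delta-e,\qquad 0\le e\le\Lambda,\qquad \bar q^-e=0,\\ L^*\bar q+d\,\bar q=g-\mu_\psi,\qquad g\ge\delta,\qquad d\ge0,\qquad w\,\mu_\psi=0 .\end{gathered}\tag{4.2}$$

The next four statements use only (4.2), the boundedness of $d$ and $g$, and the regularity $w\in W^{2,1,s}_{loc}$, $\nabla\bar q\in L^1_{loc}$. We put $v=\bar q^-$.

The first step is to remove the measure from the inequality for $v$. Heuristically, $\mu_\psi$ does not charge $\{v>0\}$, because $w$ is a strict supersolution there. A related observation gives the boundedness of the elliptic adjoint state in [7]. Since $\bar q$ need not be continuous, we move the measure onto $\{\bar q\ge0\}$ by a penalization.

**Lemma 4.2 :** The function $v$ is locally bounded in $U$, and $L^*v\le-\delta\chi_{\{v>0\}}$ in $\mathcal D'(U)$.

*Proof.-* Fix a cylinder $\mathcal O\Subset U$ and let $N=\{\bar q\ge0\}$, so that $e\le\Lambda\chi_N$. For $k\ge1$ let $\omega_k\ge0$ be the solution, defined by transposition, of

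$$L^*\omega_k+k\chi_N\omega_k=\mu_\psi\quad\text{in }\mathcal O,$$

with zero lateral and final data. As in Lemma 2.1, $\omega_k$ and $\nabla\omega_k$ are integrable.

Let $\zeta_k$ solve $L\zeta_k+k\chi_N\zeta_k=\delta$ in $\mathcal O$, with zero lateral and initial data. We have

$$(L+k\chi_N)(w+\Lambda/k)\ge\delta-e+\Lambda\chi_N\ge\delta ,$$

so $\zeta_k\le w+\Lambda/k$. Since $w\mu_\psi=0$,

$$\delta\int_{\mathcal O}\omega_k=\int_{\mathcal O}\zeta_k\,d\mu_\psi\le\frac\Lambda k\,\mu_\psi(\mathcal O).$$

Thus $\omega_k\to0$ in $L^1$, and almost everywhere along a subsequence.

The function $V_k=-\bar q-\omega_k$ satisfies

$$L^*V_k=-g+d\,\bar q+k\chi_N\omega_k\in L^1(\mathcal O).$$

On $\{V_k>0\}$ we have $\bar q<0$, so the right-hand side is at most $-\delta$ there. Lemma 4.1(i) gives $L^*V_k^+\le-\delta\chi_{\{V_k>0\}}$. Along the subsequence, $V_k^+\to v$ in $L^1$ and $\chi_{\{V_k>0\}}\to\chi_{\{v>0\}}$ almost everywhere. The inequality follows.

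For the local bound, take $\mathcal O'\Subset\mathcal O$, a nonnegative $H\in\mathcal D(\mathcal O')$, and $z$ as in the proof of Lemma 4.1. Let $0\le\eta\in\mathcal D(\mathcal O)$ equal $1$ near $\bar{\mathcal O}'$. Testing with $\eta z$ gives

$$\int vH\le\int v\,|L(\eta z)-\eta Lz|\le C\|v\|_{L^1}\|H\|_{L^1},$$

by interior estimates for $z$ away from $\bar{\mathcal O}'$. Hence $v$ is bounded on $\mathcal O'$. ■

For $r\le1$ and $P_r(X_0)\Subset U$ we define

$$M(X_0,r)=\operatorname*{ess\,sup}_{P_r(X_0)}v,\qquad \mathcal E(X_0,r)=\int_{P_r(X_0)}v(x,t)\Big(\frac1{r^2}\int_{t_0-r^2}^{t_0}e(x,s)\,ds\Big)dx\,dt .$$

Until the end of the proof of Theorem 4.1, constants depend only on $n$, $(a_{ij})$, $\delta$ and $\Lambda$, unless stated otherwise. The following nondegeneracy argument is the usual one for obstacle problems [4].

**Lemma 4.3 :** There is $c_0>0$ such that $M(X_0,r)\ge c_0r^2$ whenever $X_0\in\operatorname{supp}v$.

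*Proof.-* Let

$$\Psi=4c_0\Big[\big((|x-x_0|-r/2)^+\big)^2+(t-t_0-r^2/4)^+\Big].$$

For $c_0$ small, $L^*\Psi\ge-\delta$ in $P_r(X_0)$. Hence $L^*(v-\Psi)\le\delta\chi_{\{v=0\}}$, and this right-hand side vanishes on $\{v>\Psi\}$.

If $M(X_0,r)<c_0r^2$, then $v\le\Psi$ near the side and the top of $P_r(X_0)$. Lemma 4.1(ii) gives $v\le\Psi$ throughout. So $v=0$ in $P_{r/2}(X_0)$, a contradiction. ■

The next lemma is the main step. The function $w$ satisfies a forward inequality and $v$ a backward one. We connect them through a barrier that does not depend on time.

**Lemma 4.4 :** There are $\theta\in]0,1/8]$ and $\varepsilon>0$ with the following property. If $w(X_0)=0$ and $\mathcal E(X_0,r)\le\varepsilon\,r^{n+2}M(X_0,r)$, then

$$M(X_0,\theta r)\le\tfrac12\theta^2M(X_0,r).$$

*Proof.-* We may assume $M(X_0,r)>0$. Use the variables $(x_0+rx,t_0+r^2t)$, divide $w$ by $r^2$ and $v$ by $M(X_0,r)$, and keep the same names. The rescaled coefficients $a_{ij}$ obey the same bounds. In $P_1$ we now have

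$$w\ge0,\quad w(0,0)=0,\quad Lw\ge\delta-e,\qquad 0\le v\le1,\quad L^*v\le0,\qquad\int_{P_1}v\,\kappa\le\varepsilon,$$

where $\kappa(x)=\int_{-1}^0e(x,s)\,ds$. Put $E=\{x\in B_1\mid\kappa(x)>\sqrt\varepsilon\}$ and $\varepsilon'=\varepsilon^{1/(2n+4)}$. Then

$$\int_{E\times]-1,1[}v\le\sqrt\varepsilon,\qquad\|e\,\chi_{B_1\setminus E}\|_{L^{n+2}(B_1\times]-1,0[)}\le C\varepsilon' .\tag{4.3}$$

The constants $\lambda,\nu,\gamma,K,C$ below do not depend on $\theta$ or $\varepsilon$.

*Step 1: a stationary function that is small at the origin.* For $0<\lambda\le\delta/2$, let $W\in H^1_o(B_1)$ solve the elliptic obstacle problem

$$W\ge0,\qquad A_oW\ge\lambda-\Lambda\chi_E,\qquad A_oW=\lambda-\Lambda\chi_E\ \text{ in }\{W>0\}.$$

It belongs to $W^{2,s}(B_1)$ for all $s<\infty$, and $-\Lambda\le A_oW\le\lambda$ [12, Chapter IV]. In particular $W\le C\lambda$. We fix $\lambda$ so that $W\le\delta/2$.

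The function $V=W+\frac\delta2t-w$ is nonpositive on the side and the bottom of $B_1\times]-1,0[$. On $\{V>0\}$ we have $W>0$, and therefore

$$LV\le\lambda-\Lambda\chi_E+\frac\delta2-\delta+e\le e\,\chi_{B_1\setminus E}.$$

Apply Lemma 4.1(ii), with time reversed, to $V$ minus an arbitrarily small constant. With (4.3) this gives $V\le C\varepsilon'$. Since $w(0,0)=0$, we obtain $W(0)\le C\varepsilon'$. We require $\varepsilon$ to be so small that $W(0)\le\theta^2$.

*Step 2: quadratic bounds.* We have $W\ge0$ and $|A_oW|\le\Lambda$. Harnack's inequality gives $\sup_{B_R}W\le C(W(0)+R^2)$ for $R\le1/2$. Take $R=2(|x|^2+\theta^2)^{1/2}$ and use the interior gradient estimate. We get

$$W(x)+|\nabla W(x)|^2\le C(|x|^2+\theta^2)\qquad\text{for }|x|\le1/8 .\tag{4.4}$$

*Step 3: a barrier of order higher than two.* On $\mathcal O=B_{1/8}\times]-\theta^2,1[$ let

$$\Phi=W+\nu\,(|x|^2+t+2\theta^2).$$

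Fix $\nu>0$ so small that $L^*\Phi\ge\lambda/2-\Lambda\chi_E$. We have $\nu(|x|^2+\theta^2)\le\Phi\le C$, so (4.4) yields $|\nabla\Phi|^2\le C\Phi$. Hence, for a small fixed $\gamma\in]0,1]$,

$$L^*\Phi^{1+\gamma}=(1+\gamma)\Phi^\gamma\Big(L^*\Phi-\frac\gamma\Phi\sum a_{ij}\partial_{x_i}\Phi\,\partial_{x_j}\Phi\Big)\ge-C\chi_E .$$

On the side and the top of $\mathcal O$ we have $\Phi\ge\nu/64$. Define $K$ by $K(\nu/64)^{1+\gamma}=2$. Then Lemma 4.1(ii) applies to $v-K\Phi^{1+\gamma}$ and gives

$$v\le K\Phi^{1+\gamma}+C|D|^{1/(n+2)},\qquad D=\{(x,t)\in\mathcal O\mid x\in E,\ v>K\Phi^{1+\gamma}\}.$$

Since $\Phi\ge\nu\theta^2$, (4.3) implies $|D|\le C\theta^{-4}\sqrt\varepsilon$. In $P_\theta$ we have $\Phi\le C\theta^2$ by (4.4). Consequently

$$v\le C\theta^{2+2\gamma}+C\theta^{-4/(n+2)}\varepsilon'\qquad\text{in }P_\theta .$$

Choose first $\theta$ and then $\varepsilon$ so that each term is at most $\theta^2/4$. ■

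**Theorem 4.1 :** Assume (4.2), and let $r_j=\theta^j$. Let $X_0\in U$ satisfy $w(X_0)=0$ and

$$\mathcal E(X_0,r_j)\le c_0\,\varepsilon\,r_j^{n+4}\qquad\text{for all large }j .\tag{4.5}$$

Then $\bar q\ge0$ in a neighbourhood $U'$ of $X_0$, and $\bar q>0$ in $U'\cap\{w>0\}$.

*Proof.-* Suppose that $X_0\in\operatorname{supp}v$. By Lemma 4.3 and (4.5), the hypothesis of Lemma 4.4 holds at $r_j$ for all large $j$. So $r_j^{-2}M(X_0,r_j)$ is at least halved at each step and tends to zero. This contradicts Lemma 4.3. Thus $\bar q\ge0$ in some open neighbourhood $U'$ of $X_0$.

In the open set $U'\cap\{w>0\}$ we have $L^*\bar q+d\bar q=g\ge\delta$. There $\bar q$ is continuous by interior regularity, and positive by the strong maximum principle. ■

We can now prove the junction theorem.

**Theorem 4.2 :** Under the assumptions of Section 2, let $(\bar y,\bar u)$ be stationary with multiplier $\bar q$, and put

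$$S_\psi=G_\psi\cap Q_\psi\cap\operatorname{supp}\bar q^- .$$

Then $S_\psi$ is relatively closed in $G_\psi$, and

$$\dim_PS_\psi\le n .$$

Every point of $(G_\psi\cap Q_\psi)\setminus S_\psi$ has a neighbourhood $U'$ such that

$$\bar q>0\quad\text{and}\quad\bar u=b\qquad\text{a.e. in }U'\setminus Q_\psi .$$

In $U'$ the gap $w=\psi-\bar y$ solves the obstacle problem

$$w\ge0,\qquad w_t+Aw+f(\psi)-f(\psi-w)=-(b-u_\psi)\chi_{\{w>0\}} .\tag{4.6}$$

*Proof.-* Relative closedness is clear. Near a point of $(G_\psi\cap Q_\psi)\setminus S_\psi$ we have $v=0$, so Theorem 4.1 applies, and (2.5) gives $\bar u=b$ off $Q_\psi$. The derivatives $w_t$, $\nabla w$, $D^2w$ vanish almost everywhere on $\{w=0\}$. Hence (4.1) gives (4.6).

Countably many sets $U$ as in (4.2) cover $S_\psi$, so it suffices to estimate $\dim_P(S_\psi\cap U)$. Choose $\tau$ with $\bar U\subset\Omega\times]\tau,T-\tau[$, and define

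$$\rho_r(x,t)=\bar q^-(x,t)\,\frac1{r^2}\int_{-2r^2}^{2r^2}e(x,t+h)\,dh .$$

For small $r$, the definition of $\mathcal E$ and Theorem 3.1 give

$$\mathcal E(X,r)\le\int_{P_r(X)}\rho_r,\qquad\int_U\rho_r\le Cr^{4\beta}.$$

Let $S_j$ be the set of $X$ with $P_{r_j}(X)\Subset U$ and $\mathcal E(X,r_j)>c_0\varepsilon r_j^{n+4}$. For large $j$, a disjoint family of cylinders $P_{r_j}(X)$ with $X\in S_j$ has at most $Cr_j^{4\beta-n-4}$ members. If the family is maximal, the cylinders $P_{2r_j}(X)$ cover $S_j$.

By Theorem 4.1, every point of $S_\psi\cap U$ belongs to infinitely many $S_j$. For $s>n+4(1-\beta)$, the $s$-dimensional parabolic Hausdorff measure of $S_\psi\cap U$ is therefore at most

$$C\lim_{J\to\infty}\sum_{j\ge J}r_j^{\,s+4\beta-n-4}=0 .$$

Letting $\beta\to1$ completes the proof. ■

**Remark 4.1 :** Change the signs of $y,u,\bar q,z_d$ and replace $f(s)$ by $-f(-s)$. This gives the corresponding theorem for $Q_\varphi$, in the region where $\varphi-z_d$ and $b-u_\varphi$ are locally bounded below by positive constants. There the control equals $a$ next to the contact set.

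## 5. EXAMPLES AND APPLICATIONS

### 5.1. Two examples

In both examples $\Omega=B_2$, $A=-\Delta$, $f=0$, $a=-1$, $b=1$, $\varphi=-T-1$, and $\psi$ is a positive constant. Thus $u_\psi=0$ and the lower state bound is inactive. The problem is strictly convex, so a stationary pair is its unique solution. Let $\mathcal A=B_2\setminus\bar B_1$.

**The dimension $n$ is attained.** Let $W_*$ be the radial $\mathcal C^1$ function with $W_*=0$ in $B_1$ and $\Delta W_*=1$ in $\mathcal A$. Let $\psi$ be its value on $\partial B_2$, and put $y_o=\psi-W_*$. Fix $t_0\in]0,T[$ and take

$$\bar u=\chi_{\mathcal A}\ \text{ for }t<t_0,\qquad\bar u=-1\ \text{ for }t>t_0 .$$

Then $\bar y=y_o$ for $t\le t_0$ and $\bar y<\psi$ for $t>t_0$. Hence $Q_\psi=\bar B_1\times[0,t_0]$.

Let $-\Delta\zeta=1$ in $\mathcal A$, with $\zeta=0$ on $\partial\mathcal A$ and in $B_1$. For $t<t_0$ define

$$\begin{gathered}\bar q=(t_0-t)\zeta,\qquad z_d=\bar y+\zeta+(t_0-t)\chi_{\mathcal A}+\chi_{B_1},\\ \mu_\psi=\chi_{B_1}\,dx\,dt+(t_0-t)\,|\nabla\zeta|\;d\mathcal H^{n-1}|_{\partial B_1}\,dt ,\end{gathered}$$

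where $\nabla\zeta$ is taken from the side of $\mathcal A$. For $t>t_0$ define

$$\bar q=-(t-t_0)(T-t)(4-|x|^2),\qquad z_d=\bar y-\bar q_t-\Delta\bar q,\qquad\mu_\psi=0 .$$

Conditions (2.3), (2.4) and (2.5) hold. For $x\in B_1$, the difference $z_d-\psi$ equals $1$ before $t_0$ and tends to $(T-t_0)(4-|x|^2)$ as $t\downarrow t_0$. So $B_1\times\{t_0\}\subset G_\psi$. Since $\bar q<0$ and $\bar u=a$ just after $t_0$, this set lies in $S_\psi$. Its parabolic dimension is $n$.

**The inequality $z_d>\psi$ must be strict.** Choose a smooth radial function $\zeta$ that vanishes on $\bar B_1$ and on $\partial B_2$. Let it be negative on a sequence of open shells accumulating at $\partial B_1$, and positive in $\mathcal A$ outside their closures. Take the shells so thin that

$$\int_1^\rho s^{n-1}\operatorname{sign}\zeta(s)\,ds>0\qquad\text{for }1<\rho\le2 .$$

The radial solution of $\Delta W_*=\operatorname{sign}\zeta$ that vanishes in $B_1$ is then increasing in $\mathcal A$. Let $\psi$ be its value on $\partial B_2$, and put

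$$\bar y=y_o=\psi-W_*,\quad\bar u=\operatorname{sign}\zeta,\quad\bar q=(T-t)\zeta,\quad\mu_\psi=0,\quad z_d=\bar y-\bar q_t-\Delta\bar q .$$

This pair is stationary, and $z_d=\psi$ on $Q_\psi=\bar B_1\times[0,T]$. The control switches infinitely often near every point of $\partial B_1\times]0,T[$, a set of parabolic dimension $n+1$.

### 5.2. The elliptic problem

Let $A$ and $f$ be as in Section 2, with $a,b,z_d\in L^\infty(\Omega)$ and $\varphi<\psi$ in $\mathcal C^2(\bar\Omega)$. A stationary point of the elliptic problem satisfies (2.2), (2.5) and

$$A\bar y+f(\bar y)=\bar u,\qquad A\bar q+f'(\bar y)\bar q=z_d-\bar y-\mu_\psi+\mu_\varphi .$$

Here $\bar y\in H^1_o(\Omega)$ and $\bar q\in W^{1,1}_o(\Omega)$, and the measures are nonnegative and carried by the contact sets. Define $G_\psi\subset\Omega$ as before, with $u_\psi=A\psi+f(\psi)$.

**Theorem 5.1 :** Every point of $G_\psi\cap\{\bar y=\psi\}$ has a neighbourhood in which $\bar u=b$ off the contact set. In this neighbourhood

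$$Aw+f(\psi)-f(\psi-w)=-(b-u_\psi)\chi_{\{w>0\}} .$$

*Proof.-* Regard all functions as independent of $t$, and replace $\mu_\psi$ by $\mu_\psi\otimes dt$. Then (4.2) holds near the given point. Moreover $\mathcal E\equiv0$, because $v(x)e(x)=0$. Theorem 4.1 therefore applies. ■

### 5.3. The boundary of the contact set and the multiplier

We return to the parabolic problem and use the following result of Lindgren and Monneau [14, Theorems 1.2 and 1.7, Corollary 3.5, Proposition 4.1].

**Lemma 5.1 :** Let $w\ge0$ solve $\Delta w-w_t=F\chi_{\{w>0\}}$ in an open set, with $F$ positive and Hölder continuous. At each point $X_0\in\partial\{w>0\}$ one of the following holds.

(a) $X_0$ is *regular*. After a rotation in space, $\{w>0\}=\{x_n>\Theta(x',t)\}$ near $X_0$. The gradient $\nabla'\Theta$ is continuous, and

$$\Theta(x'+h,t+s)=\Theta(x',t)+\nabla'\Theta(x',t)\cdot h+o(|h|+|s|^{1/2}).$$

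(b) $X_0$ is *singular*. As $r\to0$, $r^{-2}w(x_0+rx,t_0+r^2t)$ converges to $\frac12x\cdot Bx+mt$, locally uniformly in $\{t\le0\}$. Here $B\ge0$, $m\le0$ and $\operatorname{tr}B-m=F(X_0)$.

**Theorem 5.2 :** In addition to the assumptions of Section 2, let $A=-\Delta$. Let $G\subset G_\psi$ be an open set in which $b-u_\psi$ is positive and Hölder continuous. Then

$$G\cap\partial Q_\psi=\Gamma_{reg}\cup\Gamma_0\cup S',\qquad\dim_PS'\le n,$$

with the following properties.

(i) Near each point of $\Gamma_{reg}$, the boundary $\partial Q_\psi$ is a graph as in Lemma 5.1(a). The control equals $u_\psi$ on one side and $b$ on the other.

(ii) Near each point of $\Gamma_{reg}$,

$$\mu_\psi=(z_d-\psi)\chi_{Q_\psi}\,dx\,dt+\mu_\Gamma ,$$

where $\mu_\Gamma\ge0$ is a singular measure whose support is the whole graph. In particular, $\bar q$ belongs to $W^{2,1,1}$ in no neighbourhood of such a point.

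(iii) If $(x_0,t_0)\in\Gamma_0$, the slice $\{x\mid\bar y(x,t_0)=\psi(x,t_0)\}$ has Lebesgue density zero at $x_0$.

Consequently, for almost every $t$, the measure-theoretic boundary of the contact set at time $t$ is, within $G$, a $\mathcal C^1$ hypersurface outside a set of Hausdorff dimension at most $n-2$. This last set is empty if $n=1$.

*Proof.-* By Theorem 4.2, Lemma 5.1 applies near each point of $(G\cap\partial Q_\psi)\setminus S_\psi$, with $F=b-u_\psi+f(\psi)-f(\bar y)$. Let $\Gamma_{reg}$ be the set of regular points and $\Gamma_0$ the set of singular points with $m=0$. Let $S'$ consist of $S_\psi\cap G$ and the singular points with $m<0$.

Statement (i) is now immediate. If $m=0$, then $B\ne0$, and the expansion of $w(\cdot,t_0)$ gives (iii).

If $m<0$, there is an integer $k$ such that $w(x,t)>0$ whenever $0<t_0-t<1/k$ and $|x-x_0|^2\le t_0-t$. Two such points with the same $k$ and with $|t-t'|<1/k$ must satisfy $|t-t'|\le|x-x'|^2$. So the singular points with $m<0$ form a countable union of Lipschitz images, in the parabolic metric, of subsets of $\mathbb R^n$. Together with Theorem 4.2 this gives $\dim_PS'\le n$.

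The decomposition in (ii) follows from Remark 2.2, since the graph has Lebesgue measure zero. Suppose that $\mu_\Gamma$ vanishes near a point of the graph, which we take as the origin. Near this point

$$\bar q\ge0,\qquad L^*\bar q+d\bar q=g\chi_{\{w>0\}} .$$

Thus $\bar q$ is continuous. It vanishes in the interior of $Q_\psi$, so $\bar q(0,0)=0$.

Choose the $x_n$-axis normal to the graph at the origin, with unit vector $\mathbf n$ pointing into $\{w>0\}$, and fix $0<\epsilon<1/8$. For small $r$, the function $q_r(x,t)=r^{-2}\bar q(rx,r^2t)$ is nonnegative in $P_1$. It solves a backward equation whose right-hand side is bounded by $\|g\|_\infty$, and is at least $\delta$ in $P_1\cap\{x_n>\epsilon\}$. Harnack's inequality at scale $\epsilon$ gives

$$q_r(2\epsilon\mathbf n,\epsilon^2)\le C\epsilon^2 .$$

On the other hand, let $x_*=(\epsilon+\frac14)\mathbf n$. For a small constant $c>0$, the function $c(1-t)(\frac1{16}-|x-x_*|^2)$ is a subsolution in $B_{1/4}(x_*)\times]0,1[$, and it vanishes on the side and the top. Hence

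$$q_r(2\epsilon\mathbf n,\epsilon^2)\ge c\,(1-\epsilon^2)(\epsilon/2-\epsilon^2).$$

The constants $c$ and $C$ do not depend on $\epsilon$, so the two bounds are incompatible for small $\epsilon$. This proves (ii).

For the last assertion, let $s>n$ with $s\ge2$. Cover $S'$ by cylinders $P_{\rho_i}(x_i,t_i)$ with $\sum\rho_i^s$ arbitrarily small. Then

$$\int\sum_i\rho_i^{s-2}\chi_{\{|t-t_i|<\rho_i^2\}}\,dt=2\sum_i\rho_i^s .$$

So almost every time slice of $S'$ has zero $\mathcal H^{s-2}$-measure. Take $s=2$ if $n=1$, and let $s\downarrow n$ otherwise. By (iii), points of $\Gamma_0$ do not belong to the measure-theoretic boundary of their slice. ■

**Remark 5.1 :** If moreover $f=0$ and $b-u_\psi$ is constant, the graph in (i) is $\mathcal C^\infty$ in space and time, by Caffarelli, Petrosyan and Shahgholian [6]. This covers the heat equation with constant bounds $a<0<b$ and constant $\psi$. Statement (ii) is the parabolic counterpart of the decomposition in [1], with the regularity of the interface proved instead of assumed. It also limits the regularity of multipliers sought in [2], however smooth the data are. The penalization in Lemma 4.2 plays the role of Kato's inequality for measures, for which see Brezis and Ponce [3] in the elliptic case.

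## 6. CONCLUSION

In the region $G_\psi$, the generalized bang-bang principle can be completed by a junction rule. Outside a set of parabolic codimension at least two, the control next to the contact set is the bound that pushes towards the obstacle, and the state solves an obstacle problem. We have not treated contact points where $z_d\le\psi$, and the second example shows that the rule can fail at such points. We also do not know whether $S_\psi$ always has locally finite $n$-dimensional parabolic measure.
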